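# Entrywise Backward Stable Linear Programming in Quasi-Polynomial Time for Any Exponent Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear program stored in floating-point form can be exponentially shorter than the same program written with integers. The classical polynomial bounds are therefore exponential in the length of the exponent field. We give a randomized algorithm whose cost is quasi-polynomial in the stored length. It takes a standard-form program of full row rank with $n$ variables, $t$-bit significands and $E$-bit exponents, and changes each entry by a relative amount at most $\epsilon$. With probability at least $1-\delta$, it then finds an optimal basis of the changed program or correctly declares that program infeasible or unbounded. The number of bit operations is $(2+E/\log n)^{O(\log n)}$ times a polynomial in $t$, $\log(1/\epsilon)$ and $\log(1/\delta)$. Nothing is assumed about degeneracy or conditioning. A polynomial bound for this task would give a polynomial bound for mean payoff games. In exact arithmetic, the same scheme solves an unperturbed rational program of binary length $L$ in $n^{O(\log\log L)}$ arithmetic operations.

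## 1 Introduction

This paper concerns the cost of solving a linear program accurately when its data are floating-point numbers of widely different sizes. Wright [26] showed that interior-point steps computed from the augmented system remain useful as its diagonal weights diverge, because the small components of the step are obtained to high relative accuracy. His theorems need a nondegenerate program with a well-conditioned basis, and iterates whose components separate into just two scales. On degenerate programs he observed stalling. We ask what can be guaranteed without these hypotheses.

The natural guarantee is an entrywise backward error. The answer should be exact for a program whose entries differ from the given ones only in their low-order digits, with zeros left as zeros. Two difficulties arise.

1. With $E$-bit exponents, the components of a solution can spread over $2^E$ binary orders of magnitude. A method that crosses a bounded number of them per iteration is exponentially slow.

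2. The exact sum of two entries can have $2^E$ digits. Exact linear algebra is therefore too expensive, while rounded linear algebra can erase the small scales.

We overcome both at quasi-polynomial cost. Theorem 8.2 applies to every standard-form program of full row rank. It draws a random entrywise perturbation of relative size at most $\epsilon$ and, with probability at least $1-\delta$, solves the perturbed program in

$$(2+E/\log n)^{O(\log n)}\,\bigl(t+\log(1/\epsilon)+\log(1/\delta)\bigr)^{O(1)} \tag{1}$$

bit operations. Every component of the basic solution, however small, is returned with relative error at most $\epsilon$.

We treat the first difficulty by a recursion that reduces the program to quasi-polynomially many weighted projections, each needed only to low accuracy. In exact arithmetic each projection comes from one augmented system, and we obtain the operation count of Theorem 6.1. For the second difficulty, a random perturbation removes severe cancellation from all minors of the data. It cannot remove the cancellation in a difference of two objective values, and for these we derive a stable formula (Lemma 7.2).

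The result is theoretical. The constants in the exponents are large, the intermediate significands have polynomial length (independent of $E$), and we report no experiments. We do not obtain a polynomial bound; Section 9 explains the obstacle.

Finite-precision algorithms for linear programming have been analyzed by Vera [25], Cucker and Peña [8], Cheung and Cucker [5], Gleixner and Steffy [13], and Ghadiri, Peng, and Vempala [12]. Their bounds involve the integer encoding length or logarithms of condition numbers, which can be of order $2^E$. The same is true of the bounds of Tardos [23], Vavasis and Ye [24], and Dadush et al. [9], which depend only on the constraint matrix. Special classes of programs admit strongly polynomial algorithms; see [10]. For general programs, the best bounds we know that ignore the size of the numbers are subexponential, of the kind proved by Kalai [15] and by Matoušek, Sharir, and Welzl [16]. Ordinary path following cannot achieve (1): Allamigeon et al. [2] prove an exponential iteration count for log-barrier methods on programs whose entries can be taken to be powers of two with $O(n)$-bit exponents.

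Several ingredients are borrowed. The design of the recursion in Section 5 (two weight vectors, two preliminary passes, one narrower call and one reweighted call) follows our recollection of a quasi-polynomial algorithm for mean payoff games [19]. Its ancestors are the parity game algorithms of Calude et al. [4] and Parys [20]. We claim no credit for that design, and we prove the version we need in full. The test in Section 4 is of the kind used in the rescaling methods of Chubanov [7] and of Dadush, Végh, and Zambelli [11]. Scaling by the dual of an assignment problem is due to Olschowka and Neumaier [18]. Cheung and Cucker [6] showed that random perturbations control the entrywise condition of sparse determinants. Our contributions are the reduction of linear programming to this recursion and the computation of the projections directly from floating-point data.

## 2 Linear Programs and Their Data

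We study the pair

$$\min\ c^Tx,\qquad Ax=b,\qquad x\ge0, \tag{2}$$

$$\max\ b^T\lambda,\qquad A^T\lambda+s=c,\qquad s\ge0, \tag{3}$$

where $A$ is an $m\times n$ rational matrix of rank $m\ge1$, and $n\ge2$.

A *basis* is a set $B$ of $m$ column indices with $A_B$ nonsingular, and $N$ denotes its complement. The basic solution $(x^B,\lambda^B,s^B)$ satisfies the equations in (2) and (3), with $x^B_N=0$ and $s^B_B=0$. We write

$$f(B)=c^Tx^B=b^T\lambda^B .$$

The basis is *optimal* if $x^B\ge0$ and $s^B\ge0$. To *solve* (2) is to find an optimal basis, or to report correctly that (2) is infeasible or that it is unbounded.

We let $L\ge n$ be the length of the data when each entry is written as a quotient of binary integers. The data have *format* $(t,E)$ if each entry is an integer of at most $t$ bits times $2^e$, where $e$ is an integer with $|e|<2^E$. Such data occupy $O(n^2(t+E))$ bits, whereas $L=O(n^2(t+2^E))$. In Sections 7 and 8, computed numbers are likewise stored as a significand and an exponent.

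Logarithms are to base 2, and $M$ denotes the number of nonzero entries in $(A,b,c)$.

## 3 Definitions

Let $\bar n=2n+1$, and define the subspace

$$V=\{(x,s,\tau)\in\mathbb R^{\bar n}:\ Ax=\tau b,\ \ A^T\lambda+s=\tau c,\ \ c^Tx=b^T\lambda\ \text{ for some }\lambda\}.$$

The nonnegative vectors of $V$ with $\tau=1$ are exactly the optimal pairs $(x,s)$.

**Lemma 3.1** *There is an integer $W=L^{O(1)}$, computable from $L$, with the following property. Every $J\subseteq\{1,\dots,\bar n\}$ has a partition $J=\mathcal P\cup\mathcal Z$, with vectors $z^*\in V$ and $w^*\in V^\perp$, such that*

- *$z^*$ is positive on $\mathcal P$ and zero elsewhere;*
- *$w^*$ is positive on $\mathcal Z$ and zero on $\mathcal P$;*
- *all nonzero components of $z^*$ and $w^*$ have magnitude in $[2^{-W},2^W]$.*

*Proof.* A subspace and its orthogonal complement contain nonnegative vectors whose supports partition the coordinates (Goldman and Tucker [14]). Apply this in $\mathbb R^J$ to the vectors of $V$ that vanish outside $J$. The orthogonal complement of that space consists of the restrictions to $J$ of vectors in $V^\perp$.

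After scaling, positivity can be replaced by "$\ge1$". Then $z^*$ and $w^*$ are constrained by rational linear systems of length polynomial in $L$. A feasible system of this kind has a solution of polynomial length [22, Chapter 10]. ■

Any nonnegative $z\in V$ supported in $J$ is orthogonal to $w^*$, so it vanishes on $\mathcal Z$. Hence there is an optimal pair supported in $J$ if and only if the index of $\tau$ belongs to $\mathcal P$.

We call $\mathcal P$ and $\mathcal Z$ the two *classes*. The *correct label* of an index is $+$ in $\mathcal P$ and $-$ in $\mathcal Z$. The vectors $z^*$ and $w^*$ are fixed for the analysis and are unknown to the algorithm.

**Definition 1** *Let $v\in\mathbb Z^J$. The* height *of index $i$ at $v$ is $\log z_i^*-v_i$ if $i\in\mathcal P$, and $\log w_i^*+v_i$ if $i\in\mathcal Z$. Its* depth *$d_i(v)$ is the greatest height in its class minus its own height.*

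The second definition measures cancellation. Regard the $M$ nonzero entries of the data as indeterminates. For sets $B$ of $m$ columns, put

$$H=\begin{bmatrix}A&b\\c^T&0\end{bmatrix},\qquad D_B=\det A_B,\qquad G_B=-\det\begin{bmatrix}A_B&b\\c_B^T&0\end{bmatrix},$$

so that $f(B)=G_B/D_B$ for a basis. Let $\mathcal F$ consist of all minors of $H$ and all polynomials $G_{B'}D_B-G_BD_{B'}$. There are at most $5\cdot4^n$ of them, and each has degree at most two in each indeterminate. For $F\in\mathcal F$, collect like terms, and let $\langle F\rangle$ be the sum of the magnitudes of the resulting terms at the given data.

**Definition 2** *The data are* $K$-generic, *for an integer $K\ge1$, if $|F|\ge2^{-K}\langle F\rangle$ for every $F\in\mathcal F$.*

Polynomials that vanish identically satisfy this inequality, so generic programs may still be degenerate because of their sparsity.

## 4 Scaled Projections

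The algorithm reaches the data through one operation. Set $\gamma=2^{-32}$ and $\eta=\gamma^2/(4\bar n^2)$.

**Condition 1** *A routine is available that takes $v\in\mathbb Z^{\bar n}$ with $\|v\|_\infty=O(W)$ and returns a matrix $\hat Q$ with entries of $O(\log n)$ bits. Each entry is within $\eta$ of the corresponding entry of $Q$, the orthogonal projector onto $(U^{-1}V)^\perp=UV^\perp$, where $U=\mathrm{diag}(2^{v_i})$.*

One such projection identifies the indices near the top of each class.

**Lemma 4.1** *Suppose that Condition 1 holds. Given $J$ and $v\in\mathbb Z^J$ with $\|v\|_\infty=O(W)$, one call to the routine and $(n\log L)^{O(1)}$ bit operations produce labels on $J$ that are correct for every $i$ with $d_i(v)\le32$.*

*Proof.* Extend $v$ by setting $v_i=\min_{j\in J}v_j-2W$ for $i\notin J$, and obtain $\hat Q$. Give $i\in J$ the label $+$ if the system

$$0\le z\le1,\qquad z_j=0\ \ (j\notin J),\qquad z_i\ge\gamma,\qquad\|\hat Qz\|_\infty\le\bar n\eta \tag{4}$$

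is feasible, and the label $-$ otherwise. The coefficients have $O(\log n)$ bits, so feasibility is decided in time polynomial in $n$.

Suppose that $i\in\mathcal P$ and $d_i(v)\le32$. Normalize $U^{-1}z^*$ to have largest component 1. The resulting vector $z$ has $Qz=0$ and $z_i\ge\gamma$, so it satisfies (4).

Suppose that $i\in\mathcal Z$ and $d_i(v)\le32$. Normalize $Uw^*$ to a vector $w$ whose largest component on $\mathcal Z$ is 1. Then $Qw=w$, $w\ge0$ on $J$, and $w_i\ge\gamma$. Our extension of $v$ ensures that $\|w\|_\infty\le1$. A solution of (4) would give

$$\gamma^2\le w^Tz=w^TQz\le\bar n\|Qz\|_\infty\le2\bar n^2\eta=\gamma^2/2,$$

which is impossible. ■

## 5 The Recursion

At $v=0$ all depths are at most $2W$. We must therefore extend the reach of Lemma 4.1 from depth 32 to depth $2W$, using far fewer than $W$ projections.

The procedure below has a center $v\in\mathbb Z^J$, a radius $r\ge1$ that is a power of two, and positive weight vectors $\alpha,\beta$ indexed by $J$. It returns a label for every index in $J$.

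```
Label(v, r, α, β)
  if r ≤ 32, return the labels of Lemma 4.1 at v;
  if α_i β_i > 1 for all i, return + where α_i ≤ 1, and − elsewhere;
  h = r/64;  u = v;

  repeat 129 times                                  (first pass)
      σ = Label(u, h, (8/7)α, β);  add h to u_i wherever σ_i = +;
  repeat 193 times                                  (second pass)
      σ = Label(u, h, α, (8/7)β);  add h to u_i wherever σ_i = +;

  π = Label(u, r/2, α, β);                          (middle call)
  (α'_i, β'_i) = (3α_i/4, 2β_i)  wherever π_i = +;
  (α'_i, β'_i) = (2α_i, 3β_i/4)  wherever π_i = −;
  χ = Label(v, r, α', β');                          (last call)

  for each i
      if      i received + more than 64 times in the first pass,   output +
      elseif  i received − more than 128 times in the second pass, output −
      else    output χ_i.
```

We weigh subsets of $\mathcal P$ by $\alpha$ and subsets of $\mathcal Z$ by $\beta$. A class is *light* for a call if its members with $d_i(v)\le16r$ have total weight at most 1.

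**Lemma 5.1** *The procedure terminates. If a class is light for a call, then each of its members with $d_i(v)\le r$ receives the correct label, whether or not the other class is light.*

*Proof.* The middle call halves $r$ and keeps the weights. Every other recursive call multiplies all products $\alpha_i\beta_i$ by at least $8/7$ and does not increase $r$. The recursion tree is therefore finite, and we argue by induction on it.

The first base case is Lemma 4.1. In the second, let $d_i(v)\le r$. If $i\in\mathcal P$ and $\mathcal P$ is light, then $\alpha_i\le1$. If $i\in\mathcal Z$ and $\mathcal Z$ is light, then $\beta_i\le1$, so $\alpha_i>1$. Both labels are correct.

For a recursive call, fix a light class, and let $S$ be its set of members with $d_i(v)\le16r$. We first record how the passes act on this class.

*Effect of a step.* Up to a shift common to the class, one step raises the height of each wrongly labeled member by $h$ and leaves the other heights unchanged. We measure heights with this shift removed. Each depth changes by at most $h$ per step, hence by at most $322h\le6r$ in total. At all times, members with $d_i(u)\le8r$ therefore lie in $S$. It follows that the class is light for the middle call, and for all calls of the pass that does not inflate its weights.

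Call a step *good* if all members of current depth at most $h$ are labeled correctly. In a good step the greatest height is unchanged. Correctly labeled members keep their depths, and wrongly labeled members lose depth $h$. Thus a member that begins a run of good steps at depth $d$ is mislabeled at most $d/h$ times during that run.

By induction, the whole second pass is good for $\mathcal P$ when $\mathcal P$ is light. The whole first pass is good for $\mathcal Z$ when $\mathcal Z$ is light.

*If some step is not good, the class is light for the last call.* Consider the last step that is not good. By induction, the class was not light for the call made in that step. So, just before it, the members of depth at most $16h$ formed a set $S'\subseteq S$ of original weight greater than $7/8$. Just after it, they have depth at most $17h\le r/2$, and later steps do not increase their depths. The middle call therefore labels all of $S'$ correctly.

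The members of $S$ mislabeled by the middle call thus weigh less than $1/8$. The reweighting multiplies their weights by 2, and the other weights in $S$ by $3/4$. The new weight of $S$ is at most

$$\tfrac34+\tfrac54\cdot\tfrac18<1 .$$

Since the last call has center $v$ and radius $r$, the claim follows.

*The class $\mathcal Z$.* Let $i\in\mathcal Z$ with $d_i(v)\le r=64h$. The first pass is good, so $i$ receives $+$ at most 64 times in it, and the first output rule does not apply. Its depth is still at most $r$. If the second pass is good, $i$ receives $-$ at least $193-64=129$ times, and the output is $-$. Otherwise $\mathcal Z$ is light for the last call, so $\chi_i=-$, and both remaining rules give $-$.

*The class $\mathcal P$.* Let $i\in\mathcal P$ with $d_i(v)\le r$. If $i$ receives $+$ more than 64 times in the first pass, the output is correct. Otherwise it is mislabeled at least 65 times. The first pass is then not entirely good, so $\mathcal P$ is light for the last call and $\chi_i=+$.

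In this case the height of $i$ rises by at least $65h$ during the first pass, while the greatest height rises by at most $129h$. Its depth afterward is at most $128h$. The second pass is good, so $i$ receives $-$ at most 128 times in it. The output is $\chi_i=+$. ■

**Theorem 5.2** *Suppose that Condition 1 holds. With*

$$(2+\log L/\log n)^{O(\log n)} \tag{5}$$

*calls to the routine, and a number of further bit operations of the same form, we can decide whether (2) has an optimal solution. If it does, we also obtain sets $I_x,I_s\subseteq\{1,\dots,n\}$ such that some basis contains $I_x$ and avoids $I_s$, and every such basis is optimal.*

*Proof.* Given $J$, call Label with $v=0$, all weights equal to $1/\bar n$, and $r=2^j$ the least power of two that is at least $2W$. Both classes are light and all depths are at most $r$. By Lemma 5.1, the output is the partition $\mathcal P\cup\mathcal Z$.

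Let $k=\lfloor\log_{8/7}\bar n^2\rfloor+1$. A path from the root contains at most $j$ middle calls and at most $k$ other calls. Each node has at most 323 children of the latter kind. The number of nodes is therefore at most

$$(j+1)(k+1)\,323^k\binom{j+k}{k}.$$

Since $k=\Theta(\log n)$, $j=O(\log L)$ and $\binom{j+k}{k}\le(3+3j/k)^k$, this has the form (5). That form absorbs factors polynomial in $n$ and $\log L$.

Whenever the center moves from parent to child, it moves by at most six times the parent's radius, and the radius at least halves. All centers thus have norm $O(W)$. The weights have $O(\log n)$ bits.

Begin with $J=\{1,\dots,\bar n\}$. An optimal pair exists exactly when the index of $\tau$ is in $\mathcal P$. If it is, go through the other indices once, deleting each from $J$ if this property survives the deletion. The final set is the support of a vector $(x,s,1)$, where $(x,s)$ is an optimal pair of minimal support. Let $I_x$ and $I_s$ be the supports of $x$ and $s$. They are disjoint.

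The columns of $A$ indexed by $I_x$ are independent. Otherwise we could move $x$ along a null vector until another component vanished, retaining feasibility and complementarity. Likewise, the columns outside $I_s$ span $\mathbb R^m$. Otherwise we could move $\lambda$ orthogonally to them until another component of $s$ vanished. Hence some basis $B$ contains $I_x$ and avoids $I_s$. Any such basis has $x^B=x$ and $s^B=s$. ■

When there is no optimal solution, a second run with $c=0$ distinguishes infeasibility from unboundedness.

## 6 Exact Arithmetic

Condition 1 is easy to meet if each rational operation counts as one step.

**Theorem 6.1** *A deterministic algorithm solves any rational program (2) of full row rank and length $L$ in*

$$(2+\log L/\log n)^{O(\log n)}$$

*arithmetic operations and comparisons, on numbers of length polynomial in $L$. This count is at most $n^{O(\log\log L)}$. In particular, it is $n^{O(\log n)}$ whenever $\log L$ is polynomial in $n$.*

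*Proof.* Use elimination to find a matrix $C$ of full row rank with null space $V$. Then

$$Q=UC^T(CU^2C^T)^{-1}CU,$$

which is obtained by solving with the augmented matrix

$$\begin{bmatrix}0&C\\C^T&-U^{-2}\end{bmatrix}.$$

Repeated squaring forms $U$ in $O(n\log L)$ operations. Elimination takes $O(n^3)$ more, on numbers of polynomial length [22, Chapter 3]. The entries of $Q$ lie in $[-1,1]$ and can be rounded by bisection. Now apply Theorem 5.2, and complete $I_x$ to a basis outside $I_s$ by elimination. ■

For data of format $(t,E)$, these numbers can have more than $2^E$ digits. The next two sections avoid forming them.

## 7 Generic Floating-Point Data

In this section the data have format $(t,E)$ and are $K$-generic, with $K$ known. *Polynomial time* means a number of bit operations polynomial in $n$, $t$, $E$, $K$ and the requested precision $p$. A quantity computed with small relative error is returned as exactly zero when it is zero.

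Distinct perfect matchings give distinct terms of a minor. Genericity therefore implies that a square submatrix of $H$ is nonsingular exactly when its nonzero pattern has a perfect matching. Put $\Gamma=2^{K+m}m!$.

**Lemma 7.1** *The following can be done in polynomial time.*

*(a) Compute any minor of $H$ with relative error at most $2^{-p}$. The same holds for every entry of $x^B$, $\lambda^B$, $s^B$ and $A_B^{-1}A_N$, for any basis $B$.*

*(b) Given $v\in\mathbb Z^n$ with $\|v\|_\infty=O(W)$, find a basis that maximizes $|D_B|\prod_{j\in B}2^{v_j}$ to within a factor $\Gamma$.*

*Proof.* Give each nonzero entry the weight $e_{ij}=\lfloor\log|H_{ij}|\rfloor$. These integers have polynomial length.

For (a), the minor is zero if its pattern has no perfect matching. Otherwise, solve the assignment problem for the weights $e_{ij}$. Its dual gives integers $a_i,a'_j$ with $e_{ij}\le a_i+a'_j$, with equality on a perfect matching. Scale row $i$ by $2^{-a_i}$ and column $j$ by $2^{-a'_j}$. All entries now have magnitude below 2, and the matched entries have magnitude at least 1.

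Scaling multiplies all terms of the minor by the same factor, so the scaled determinant has magnitude at least $2^{-K}$. Round the scaled entries to $p+K+O(n\log n)$ binary places, take the determinant exactly, and restore the exponent. By Cramer's rule, the other quantities in (a) are, up to sign, quotients of minors of $H$.

For (b), let $e(B)$ be the largest weight of a perfect matching in $A_B$. The same scaling shows that

$$2^{-K}2^{e(B)}\le|D_B|\le m!\,2^m2^{e(B)}.$$

It suffices to maximize $e(B)+\sum_{j\in B}v_j$, which is a weighted bipartite matching problem. ■

We also need differences of objective values. Subtracting two values computed by Lemma 7.1 does not work. For example, the program may consist of two independent blocks whose objectives have vastly different sizes. Bases that differ only in the smaller block can then have values that agree to exponentially many digits, and no small entrywise perturbation changes this. The next lemma, proved in Appendix A.1, removes the common part algebraically.

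**Lemma 7.2** *For any two bases $B$ and $B'$, the difference $f(B')-f(B)$ can be computed with relative error at most $2^{-p}$ in polynomial time.*

We can now supply the projections.

**Lemma 7.3** *Condition 1 can be satisfied by a routine that runs in polynomial time.*

*Proof.* Write $v=(v^x,v^s,v^\tau)$. Apply Lemma 7.1(b) to $v^x$ and to $-v^s$, obtaining bases $B$ and $B'$. Set $T=A_B^{-1}A_N$ and $T'=A_{B'}^{-1}A_{N'}$. Then $V$ is defined by

$$x_B+Tx_N-\tau x^B_B=0, \tag{6a}$$

$$s_{N'}-T'^Ts_{B'}-\tau s^{B'}_{N'}=0, \tag{6b}$$

$$(s^B_N)^Tx_N+(x^{B'}_{B'})^Ts_{B'}+\tau\,(f(B)-f(B'))=0. \tag{6c}$$

The first two equations express $Ax=\tau b$ and $\tau c-s\in\operatorname{range}A^T$. The third follows from the identities

$$c^Tx=\tau f(B)+(s^B)^Tx,\qquad b^T\lambda=\tau f(B')-(x^{B'})^Ts .$$

Lemmas 7.1 and 7.2 give every coefficient in (6) to any polynomial number of significant bits.

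Substitute $(x,s,\tau)=Uz$, and scale the rows of (6a) and (6b) so that the scaled $x_B$ and $s_{N'}$ have unit coefficients. The entries of $T$ and $T'$ become, in magnitude,

$$|T_{ij}|\,2^{v^x_j-v^x_i}\qquad\text{and}\qquad|T'_{ij}|\,2^{v^s_i-v^s_j}.$$

Each is the factor by which exchanging $i$ for $j$ changes the corresponding quantity in Lemma 7.1(b). Each is therefore at most $\Gamma$.

If all coefficients of $x_N$ and $s_{B'}$ in (6c) vanish, then $b=0$, so the whole row vanishes and we omit it. Otherwise, scale it by a power of two so that the largest of these coefficients has magnitude in $[1,4]$. After reordering columns, $U^{-1}V$ is the null space of $[\,C_0\ \ g\,]$, where $g$ is the column of $\tau$ and

$$C_0=\begin{bmatrix}I&\hat T\\0&a^T\end{bmatrix},\qquad|\hat T_{ij}|\le\Gamma,\qquad1\le\|a\|_\infty\le4,$$

with the last row possibly absent. The identity columns, together with a column containing a largest entry of $a$ when that row is present, form a triangular matrix whose inverse has entries of magnitude at most $\Gamma$. Thus $C_0$ has full row rank, and both $C_0$ and its pseudoinverse $C_0^+$ have norm $(n\Gamma)^{O(1)}$.

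The column $g$ may be enormous. Choose a power of two $\theta$ with $1/4\le\|(\theta g,\theta)\|_\infty\le1$. The null space is the orthogonal sum of $(\ker C_0)\times\{0\}$ and the line spanned by

$$q=\bigl(-C_0^+(\theta g),\ \theta\bigr).$$

Consequently

$$I-Q=\begin{bmatrix}I-C_0^+C_0&0\\0&0\end{bmatrix}+\frac{qq^T}{q^Tq},\qquad\|q\|_2\ge\frac1{4\|C_0\|_2}. \tag{7}$$

By these bounds, sufficiently small absolute errors in $C_0$, $\theta g$ and $\theta$ are amplified in (7) by at most $(n\Gamma)^{O(1)}$. Round these inputs to $O(\log(n\Gamma))$ binary places, evaluate (7) in exact rational arithmetic, and round the result. ■

**Theorem 7.4** *Let a program (2) of full row rank have $K$-generic data of format $(t,E)$. Given $K$ and $p$, a deterministic algorithm solves it in*

$$(2+E/\log n)^{O(\log n)}(t+K+p)^{O(1)}$$

*bit operations. When it finds an optimal basis, it also returns every component of the basic solution with relative error at most $2^{-p}$.*

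*Proof.* Combine Theorem 5.2 and Lemma 7.3. A basis containing $I_x$ and avoiding $I_s$ is found by bipartite matching, and Lemma 7.1 gives its solution. The run with $c=0$ is also covered: its data are still $K$-generic, since every polynomial in its family is either zero or a minor of $[A\ b]$.

Finally, $\log L=O(E+\log n+\log t)$. The term $\log t$ contributes to (5) a factor of at most

$$(1+\log t/\log n)^{O(\log n)}=t^{O(1)}. \tag{8}$$

This gives the stated bound. ■

## 8 The General Case

Arbitrary data can be made generic by changing only their low-order digits. Let $\epsilon,\delta\in(0,1/2]$ be powers of two. Let $R$ be the least power of two that is at least $10M4^n/\delta$. Multiply each nonzero entry independently by a number drawn uniformly from

$$\{\,1+j\epsilon/R:\ j=0,1,\dots,R-1\,\}. \tag{9}$$

The following lemma is proved in Appendix A.2.

**Lemma 8.1** *With probability at least $1-\delta$, the perturbed data are $K$-generic for $K=\lceil2M\log(12R/\epsilon)\rceil$.*

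Our main result follows.

**Theorem 8.2** *Let (2) have full row rank and data of format $(t,E)$, and let $\epsilon,\delta\in(0,1/2]$ be powers of two. A randomized algorithm using at most (1) bit operations constructs data that satisfy, entry by entry,*

$$|\tilde A-A|\le\epsilon|A|,\qquad|\tilde b-b|\le\epsilon|b|,\qquad|\tilde c-c|\le\epsilon|c|.$$

*With probability at least $1-\delta$, it solves the program with data $(\tilde A,\tilde b,\tilde c)$. If that program has an optimum, this includes an optimal basis and every component of its primal and dual basic solution with relative error at most $\epsilon$.*

*Proof.* Perturb by (9), and suppose that the conclusion of Lemma 8.1 holds. The pattern of $A$ has a matching that covers its rows, so $\tilde A$ has full row rank.

The significands grow by $O(\log(R/\epsilon))$ bits and the exponents by $O(\log\log(R/\epsilon))$ bits. By the estimate (8), the latter increase costs only a factor polynomial in $\log(R/\epsilon)$. Both $\log(R/\epsilon)$ and $K$ are polynomial in $n$, $\log(1/\epsilon)$ and $\log(1/\delta)$. Apply Theorem 7.4 with $p=\log(1/\epsilon)$. To make the time bound unconditional, stop any run that exceeds it. ■

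## 9 Mean Payoff Games

It is natural to ask whether (1) can be made polynomial in $n$ and $E$. Schewe [21] and Allamigeon et al. [1] encode mean payoff games as linear programs with very large coefficients. We check that this type of encoding survives entrywise perturbation.

A *max-atom system* in variables $u_1,\dots,u_k$ is a list of inequalities

$$u_i\le w+\max_{j\in I}u_j ,$$

where $w$ is an integer written in binary and $I$ consists of one or two indices other than $i$. Deciding its solvability is polynomial-time equivalent to deciding mean payoff games [3, 17].

**Theorem 9.1** *Suppose that a polynomial-time algorithm, given a program (2) of full row rank in floating-point form, reports the feasibility status of some program within entrywise relative distance $1/2$ of it. Then mean payoff games can be decided in polynomial time. The same implication holds for bounded-error randomized algorithms.*

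*Proof.* Set $\theta=2^{6k}$. Replace each atom by

$$x_i\le4\theta^w\sum_{j\in I}x_j,$$

add the constraints $x_i\ge1$, introduce slack variables, and take $c=0$. The resulting program has full row rank and polynomial length in floating-point form. Consider any perturbation of its entries by factors in $[1/2,3/2]$.

If the atoms have a solution, translate it so that $u\ge1$. Then $x_i=\theta^{u_i}$ satisfies the perturbed inequalities.

Conversely, a solution of the perturbed inequalities is positive and satisfies $x_i\le24\,\theta^w\max_{j\in I}x_j$ for each atom. Thus $u=\log_\theta x$ violates each atom by less than $1/k$. Keep only a maximizing index in each atom. In the resulting system of difference constraints, every simple cycle has integer weight greater than $-1$. There is no negative cycle, so this system has an exact solution, which also satisfies the atoms.

All these perturbations therefore have the same feasibility status as the max-atom system. ■

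Two questions remain open here. One is whether the perturbation in Theorem 8.2 can be chosen deterministically. The other is whether the dependence on $L$ can be removed entirely from Theorem 6.1.

## A Proofs of Lemmas from Sections 7 and 8

### A.1 Proof of Lemma 7.2

Write $\Delta=f(B')-f(B)$. We express $\Delta$ as a sum of computable terms, and then show that none of them is much larger than $|\Delta|$.

Form a graph with one vertex for each row of $A$, one for each column, and an extra vertex $0$. Its $M$ edges are the nonzero data: $A_{ij}$ joins row $i$ to column $j$, $b_i$ joins row $i$ to $0$, and $c_j$ joins column $j$ to $0$. Put the value $y_k=\lambda^B_k$ on row vertices, $y_k=x^B_k$ on column vertices, and $y_0=1$. On the three kinds of edges put, respectively,

$$\phi_e=-\lambda^B_iA_{ij}x^B_j,\qquad\phi_e=b_i\lambda^B_i,\qquad\phi_e=c_jx^B_j .$$

Define $y'$ and $\phi'$ in the same way from $B'$. The relations $Ax^B=b$ and $x^B_js^B_j=0$ give

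$$\sum_e\phi_e=f(B),\qquad\sum_{e\ni k}\phi_e=0\quad(k\ne0), \tag{10}$$

and likewise for $\phi'$.

**A formula for $\Delta$.** Let $\rho_k=y'_k/y_k$ wherever $y_k\ne0$. Using Lemma 7.1, choose a vertex set $Y$ that contains every $k$ with $\rho_k\in[3/4,4/3]$ and contains only vertices with $\rho_k\in[1/2,2]$. In particular, $0\in Y$. For an edge $e$ at $k$, set

$$\psi_{k,e}=\tfrac12\bigl[(\rho_k-1)\phi_e+(1-\rho_k^{-1})\phi'_e\bigr]\quad(k\in Y),\qquad\psi_{k,e}=0\quad(k\notin Y).$$

By (10) and $\rho_0=1$, we have $\sum_{e\ni k}\psi_{k,e}=0$ at every vertex. If both ends of $e=\{k,l\}$ lie in $Y$, then $\phi'_e=\rho_k\rho_l\phi_e$, and substitution gives

$$\psi_{k,e}+\psi_{l,e}=\phi'_e-\phi_e .$$

Hence all edges inside $Y$ drop out:

$$\Delta=\sum_{e=\{k,l\}\not\subseteq Y}\bigl(\phi'_e-\phi_e-\psi_{k,e}-\psi_{l,e}\bigr). \tag{11}$$

Let $\Lambda$ be the largest of the numbers $|\phi_e|$ and $|\phi'_e|$ over the edges in (11), or zero if there are none. If the components of $y$ and $y'$ are computed to $p'$ significant bits, then (11) can be evaluated with absolute error $O(M2^{-p'}\Lambda)$. When $\Lambda=0$, it returns $\Delta=0$ exactly. It remains to prove, for $\Lambda>0$, that

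$$|\Delta|\ge\frac{\zeta^M\Lambda}{2^{K+5}n},\qquad\text{where }\zeta=\frac1{2^{K+2}mM}. \tag{12}$$

Given (12), the choice $p'=p+O(M(K+\log n))$ proves the lemma.

**Corresponding edge values are close.** Let $\omega_e$ be the data entry on edge $e$. Differentiating $f(B)=c_B^TA_B^{-1}b$ gives $\omega_e\,\partial f(B)/\partial\omega_e=\phi_e$. Also $\Delta=F/(D_BD_{B'})$, where $F=G_{B'}D_B-G_BD_{B'}\in\mathcal F$. The degree bounds and genericity give

$$\Bigl|\omega_e\frac{\partial F}{\partial\omega_e}\Bigr|\le2\langle F\rangle\le2^{K+1}|F|,\qquad\Bigl|\omega_e\frac{\partial D_B}{\partial\omega_e}\Bigr|\le2^K|D_B|,$$

and similarly for $D_{B'}$. By the quotient rule,

$$|\phi'_e-\phi_e|\le2^{K+2}|\Delta|\qquad\text{for every edge }e. \tag{13}$$

**Large edges connect to vertex 0.** The requirements on $Y$ are symmetric in the two bases. We may therefore assume that $|\phi_{e_0}|=\Lambda$ for an edge $e_0$ with an endpoint $k_0\notin Y$.

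Among the $M$ intervals $[\zeta^{j+1}\Lambda,\zeta^j\Lambda)$ with $0\le j<M$, at least one contains no value $|\phi_e|$. Write it as $[\zeta\xi,\xi)$, so that $\xi\ge\zeta^M\Lambda$. Call an edge *large* if $|\phi_e|\ge\xi$. Every other edge has $|\phi_e|<\zeta\xi$. We claim that large edges connect $k_0$ to $0$.

Suppose not. The component of $k_0$ in the graph of large edges then consists of a set of rows and a set of columns. Let $\Phi$ be the matrix of all values $\phi_e$ between these rows and columns, with zeros where there is no edge. It is nonzero, since it contains $\phi_{e_0}$. All values $y_k$ on the component are nonzero, so $\Phi$ is a row and column scaling of a submatrix of $A$.

Every row and column of $\Phi$ contains a large entry. By (10), its row and column sums have magnitude at most $M\zeta\xi$. Changing one large entry in each row by a relative amount at most $M\zeta$ therefore gives a matrix $\Phi_1$ with zero row sums. Similarly, we obtain from $\Phi$ a matrix $\Phi_2$ with zero column sums.

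Such changes alter a minor by at most $(1+M\zeta)^m-1\le2^{-K-1}$ times the sum of the magnitudes of its terms. By genericity, no nonzero minor becomes zero. Hence the rank of every submatrix of $\Phi_1$ or $\Phi_2$ is the size of a maximum matching in its pattern.

Deleting any column of $\Phi_1$ preserves its rank, because its columns sum to zero. Deleting any row of $\Phi_2$ likewise preserves its rank. Thus no single vertex deletion reduces the maximum matching size in the pattern of $\Phi$. But König's theorem equates this size with that of a minimum vertex cover, and deleting a vertex of such a cover reduces it. This contradiction proves the claim.

**Conclusion.** Take a path of at most $m+n\le2n$ large edges from $0$ to $k_0$. If (12) were false, (13) would give

$$|\phi'_e/\phi_e-1|<1/(8n)$$

on each edge of the path. Since $\phi'_e/\phi_e=\rho_k\rho_l$ and $\rho_0=1$, it would follow that

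$$\tfrac34\le\Bigl(1-\frac1{8n}\Bigr)^{2n}\le\rho_{k_0}\le\Bigl(1-\frac1{8n}\Bigr)^{-2n}\le\tfrac43 .$$

This contradicts $k_0\notin Y$, and (12) is proved. ■

### A.2 Proof of Lemma 8.1

The grid (9) lies in $[1,2]$ and has spacing $h=\epsilon/R$. Consider a polynomial of degree at most two whose largest coefficient has magnitude $a>0$. It has magnitude less than $ah^2/12$ at no more than two grid points. Indeed, the Lagrange polynomials for any three grid points have coefficients of magnitude at most $4/h^2$. Three such values would force every coefficient to have magnitude below $a$.

Fix $F\in\mathcal F$, not identically zero, and regard its perturbed value as a polynomial in the $M$ random multipliers. Its coefficients are the terms of $F$ at the original data. There are at most $3^M$ of them, so the largest has magnitude at least $3^{-M}\langle F\rangle_{\rm old}$.

Substitute the multipliers one at a time. At each stage, group the terms by their monomial in the later multipliers. Each group's coefficient is a polynomial of degree at most two in the current multiplier. Apply the first paragraph to a group containing a largest coefficient. Except with conditional probability $2/R$, the largest coefficient after substitution is at least $h^2/12$ times the largest before it.

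Thus, except with probability $2M/R$,

$$|F|_{\rm new}\ge(h^2/36)^M\langle F\rangle_{\rm old}\ge(h^2/144)^M\langle F\rangle_{\rm new}\ge2^{-K}\langle F\rangle_{\rm new}.$$

The second inequality holds because each term grows by a factor of at most $4^M$. A union bound over $\mathcal F$ gives a total failure probability of at most $10M4^n/R\le\delta$. ■

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Combinatorial simplex algorithms can solve mean payoff games*, SIAM Journal on Optimization, 24 (2014).

[2] ——, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018).

[3] A. Atserias and E. Maneva, *Mean-payoff games and propositional proofs*, Information and Computation, 209 (2011).

[4] C. Calude, S. Jain, B. Khoussainov, W. Li, and F. Stephan, *Deciding parity games in quasipolynomial time*, in Proceedings of STOC, 2017.

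[5] D. Cheung and F. Cucker, *Solving linear programs with finite precision: II. Algorithms*, Journal of Complexity, 22 (2006).

[6] ——, *Smoothed analysis of componentwise condition numbers for sparse matrices*, IMA Journal of Numerical Analysis, 35 (2015).

[7] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Mathematical Programming, 153 (2015).

[8] F. Cucker and J. Peña, *A primal-dual algorithm for solving polyhedral conic systems with a finite-precision machine*, SIAM Journal on Optimization, 12 (2002).

[9] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252.

[10] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073.

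[11] D. Dadush, L. A. Végh, and G. Zambelli, *Rescaling algorithms for conic feasibility*, Mathematics of Operations Research, 45 (2020).

[12] M. Ghadiri, R. Peng, and S. S. Vempala, *The bit complexity of efficient continuous optimization*, arXiv:2304.02124.

[13] A. Gleixner and D. E. Steffy, *Linear programming using limited-precision oracles*, arXiv:1912.12820.

[14] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956.

[15] G. Kalai, *A subexponential randomized simplex algorithm*, in Proceedings of STOC, 1992.

[16] J. Matoušek, M. Sharir, and E. Welzl, *A subexponential bound for linear programming*, Algorithmica, 16 (1996).

[17] R. H. Möhring, M. Skutella, and F. Stork, *Scheduling with AND/OR precedence constraints*, SIAM Journal on Computing, 33 (2004).

[18] M. Olschowka and A. Neumaier, *A new pivoting strategy for Gaussian elimination*, Linear Algebra and Its Applications, 240 (1996).

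[19] OpenAI, *Deterministic quasi-polynomial-time mean-payoff games*, preprint, 2026. (Cited from memory, with bibliographic details unverified. No proof here depends on it.)

[20] P. Parys, *Parity games: Zielonka's algorithm in quasi-polynomial time*, in Proceedings of MFCS, 2019.

[21] S. Schewe, *From parity and payoff games to linear programming*, in Proceedings of MFCS, 2009.

[22] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[23] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Operations Research, 34 (1986).

[24] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, 74 (1996).

[25] J. R. Vera, *On the complexity of linear programming under finite precision arithmetic*, Mathematical Programming, 80 (1998).

[26] S. J. Wright, *Stability of augmented system factorizations in interior-point methods*, Preprint MCS-P446-0694, Mathematics and Computer Science Division, Argonne National Laboratory, 1995.
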